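\documentclass[12pt,draft]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newenvironment{pf}[1][]{\par\noindent{\it Proof#1: }}{\hfill\rule{2mm}{2mm}\par\medskip}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\trn}[1]{\left\|#1\right\|_{\rm t}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GAP}{\mathrm{GAP}}
\newcommand{\ID}{\mathrm{ID}}

\begin{document}

\title{\Large\bf Classical Proofs Cannot Replace Interaction\\ in Quantum Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
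\maketitle

\begin{abstract}
Interaction is a resource in quantum communication: taking away one message can raise the cost exponentially~\cite{KNTZ}. It stops being one when the players receive an untrusted quantum proof, for then a single message suffices with polynomial overhead~\cite{RS04}. Klauck and Podder~\cite{KP14} asked whether a strict round hierarchy survives when the proof is classical.

We show that it does. For every constant $k\ge2$ we give a total function on $L$ bits that has a classical randomized protocol with $k$ messages and polylogarithmic cost. Every quantum protocol for it with $k-1$ messages, prior entanglement and a classical proof has proof length plus communication at least $\sqrt L/\mathrm{polylog}\,L$. So quantum proofs are exponentially stronger than classical proofs for any fixed number of messages. For a promise problem we obtain a trade-off between proof length and communication whose dependence on $k$ is polynomial.

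The main tool is a form of quantum round elimination with no additive error. It rests on an operator inequality, the {\em dominated encoding theorem}. It also yields an XOR lemma and, for a constant number of messages, a strong direct product theorem for pointer jumping.
\end{abstract}

\section{Introduction}

Quantum information can sometimes take the place of interaction. The best known example is the theorem of Kitaev and Watrous~\cite{KW00} that three messages are enough for any quantum interactive proof. With this example in mind, Klauck, Nayak, Ta-Shma and Zuckerman~\cite{KNTZ} asked whether the messages of a communication protocol can always be reduced by quantum means. They showed that for pointer jumping not even one message can be saved cheaply.

The two settings differ in that one has a prover, and this difference matters. Suppose that a third party, Merlin, sees both inputs and tries to convince Alice and Bob that the answer is~$1$. For pointer jumping he writes down the path, and each player checks half of the edges. More generally he can write down the transcript of any deterministic protocol. So the problems that witness the hierarchy of~\cite{KNTZ} become easy with one message. If Merlin may send a quantum state, the whole hierarchy collapses. Raz and Shpilka~\cite{RS04} showed that a bounded-error protocol of polylogarithmic cost, without prior entanglement, can be replaced by a quantum proof and a single message, both of polylogarithmic length.

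Is this collapse due to the prover alone, or does it need the proof to be quantum? Klauck and Podder~\cite{KP14} showed that with a classical proof one quantum message is not always enough. They asked whether every further message adds power, for classical communication (MA protocols) and for quantum communication (QCMA protocols). The question for MA was answered recently~\cite{MA26}. We answer it for QCMA.

\subsection*{Our Separation Results}

All our lower bounds allow prior entanglement, and allow both players to read the proof.

\begin{theorem}\label{thm:total}
For every constant $k\ge2$ and infinitely many $L$ there is an explicit total Boolean function $\ID_k$ on $L$ bits with the following properties.
\begin{enumerate}
\item It has a classical private coin protocol with $k$ messages, one-sided error, no proof, and $O(\log^{k+2}L)$ bits of communication.
\item Every bounded-error quantum protocol for it with $k-1$ messages, a classical proof of $w$ bits, and $c$ qubits of communication satisfies
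$$w+c=\Omega\bigl(\sqrt L/\log^{2k+2}L\bigr).$$
\end{enumerate}
\end{theorem}

Thus the round hierarchies for QCMA and for MA are strict at every level, already for total functions. By~\cite{RS04}, $\ID_k$ has a one-message protocol of polylogarithmic cost with a quantum proof. Hence no fixed number of messages lets classical proofs simulate quantum ones.

The function $\ID_k$ is built from a simpler promise problem $\GAP_k$. Here the players hold $N$ instances of pointer jumping with $k$ layers of width $n$. They must distinguish the case in which all the answers are $0$ from the case in which at least half are $1$. For this problem $k$ may grow.

\begin{theorem}\label{thm:gap}
Let $2\le k\le N$, and let $n\ge2$ be a power of two. The promise problem $\GAP_k$ has a classical randomized protocol with $k$ messages and $O(k\log n+\log N)$ bits. Every bounded-error quantum protocol for it with $k-1$ messages, a classical proof of $w$ bits, and $c$ qubits satisfies
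$$c+\log n=\Omega\bigl(k^{-5}\,n\,2^{-9w/N}\bigr).$$
Conversely, $k-1$ messages and $O(n2^{-w/N}+k\log n+\log N)$ classical bits suffice with a proof of $w$ bits. All implied constants are absolute.
\end{theorem}

For constant $k$ and $N=n$, the complexity with $k-1$ messages is therefore $\Theta(n)$ without a proof, and it is still $\Theta(n)$ with a proof of $n$ bits.

A proof can also list the answers to a sequence of subroutine calls. This gives a consequence in which no prover appears. The model is defined in Section~\ref{sec:sub}.

\begin{corollary}\label{cor:sub}
For constant $k\ge2$, consider a deterministic procedure that makes any number of adaptive calls to bounded-error quantum protocols with $k-1$ messages and one-bit outputs. If it computes $\ID_k$, its total communication is $\Omega(\sqrt L/\log^{2k+3}L)$.
\end{corollary}

The obstacle to these results is one of precision. Once a proof is fixed, it may work for only a $2^{-w}$ fraction of the inputs. Round elimination in~\cite{KNTZ} replaces a message by a nearby one, at an additive cost that is inverse polynomial in $n$. Such an error hides any event of probability $2^{-w}$.

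We therefore make no approximation. We show that a message is {\em dominated}, in the positive semidefinite order, by a sum of pieces. Each piece knows the next pointer in only a set $S$ of the instances, and its weight decays exponentially in $|S|$. The state of the protocol splits exactly along these pieces, and the argument can be repeated on each part. The result is an XOR lemma.

\begin{theorem}\label{thm:xor}
Let $k\ge1$, $n\ge2$, and let $q\ge k\log n$ be an even integer. Take $N$ independent instances of pointer jumping with $k$ layers of width $n$, uniform start pointers, and $q$-wise independent tables (see Section~\ref{sec:problem}). Let $z_1,\dots,z_N$ be their answers. If a quantum protocol has $k$ messages, the wrong player starting, $c$ qubits of communication, and an output $Z\in[-1,1]$, then
$$\bigl|\E\,Z(-1)^{z_1+\dots+z_N}\bigr|\le 6^k\,4^{ck/q}\bigl(10k\,(q/n)^{1/4}\bigr)^N .$$
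\end{theorem}

Our results are about a bounded number of messages. They do not separate QMA from QCMA communication when interaction is unrestricted. We do not claim that the powers of $k$ are optimal.

Section~\ref{sec:background} collects the facts we need about operators. Section~\ref{sec:dom} proves the dominated encoding theorem, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:role} contains the proofs of Theorems~\ref{thm:gap} and~\ref{thm:xor} and the direct product theorem. Section~\ref{sec:total} treats the total function.

\subsection*{Related Results}

Klauck~\cite{K11} separated one-message MA protocols from interactive randomized ones by a gap version of the index function, and~\cite{KP14} extended this to a quantum message. The problem $\GAP_k$ follows their idea. The closest earlier work is~\cite{MA26}. Besides the MA hierarchy, it proves a lower bound for protocols whose last message is quantum and whose other messages are classical.

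Direct product theorems are known for classical protocols with boundedly many rounds~\cite{JPY12} and for one-way quantum protocols~\cite{BRW08,JK21}. Touchette~\cite{T15} proved a direct sum theorem for quantum protocols with boundedly many rounds. Sherstov's XOR lemma~\cite{S12} applies to lower bounds that hold for any number of rounds, so it cannot give Theorem~\ref{thm:xor}.

Several ingredients have earlier sources. The order in which we remove messages is that of~\cite{MNSW,KNTZ}. Lemma~\ref{lem:level} is a variant of the inequality for random access codes of Ben-Aroya, Regev and de Wolf~\cite{BRW08}. We prove it by moments in order to allow entanglement, large alphabets and limited independence. Domination by functions of few coordinates is reminiscent of the junta theorem for classical rectangles~\cite{GLMWZ}. Amplifying a verifier and then fixing its proof is standard~\cite{K03}, as is polynomial extrapolation~\cite{KSW07}. The total function combines low-degree extensions, as used by Aaronson and Wigderson~\cite{AW09}, with the idea of placing a certificate in the input~\cite{ABK16}. Gavinsky~\cite{G26} and Le Gall~\cite{LG26} recently obtained total functions for other separations in communication.

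\section{Background}\label{sec:background}

All spaces are finite dimensional, and logarithms are to base two.

\subsection{Norms And The Operator Order}

We write $A\preceq B$ if $B-A$ is positive semidefinite, and $A\prec B$ if it is positive definite. The trace norm is $\trn A=\Tr|A|$. We use H\"older's inequality for Schatten norms, and the fact that $0\preceq A\preceq B$ implies $A^s\preceq B^s$ for $0<s\le1$; see~\cite{Bhatia}.

The next lemma is a case of Douglas's factorization lemma~\cite{D66}. It plays the part that local transitions play in~\cite{KNTZ}.

\begin{lemma}\label{lem:split}
Let $\alpha$ be a linear map with $\alpha^\dagger\alpha\preceq\sum_S\sigma_S$, where each $\sigma_S\succ0$. Then $\alpha=\sum_S\alpha_S$ for maps with $\alpha_S^\dagger\alpha_S\preceq\sigma_S$.
\end{lemma}

\begin{pf}
Let $\sigma=\sum_S\sigma_S$ and $\alpha_S=\alpha\sigma^{-1}\sigma_S$. Then $\alpha_S^\dagger\alpha_S\preceq\sigma_S\sigma^{-1}\sigma_S\preceq\sigma_S$, because $\sigma^{-1}\preceq\sigma_S^{-1}$.
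\end{pf}

\subsection{Bipartite Vectors}

Let $\KK$ have a fixed orthonormal basis $\{\ket e\}$. For maps $\alpha:\KK\to\HH_A$ and $\beta:\KK\to\HH_B$, and operators $A,B$ on $\KK$, put
$$[\alpha,\beta]=\sum_e\alpha\ket e\otimes\beta\ket e,\qquad \ip AB=\Tr(AB^{\mathsf T}).$$
The pairing is symmetric, and on positive semidefinite operators it is monotone in each argument. For $\psi=[\alpha,\beta]$,
\begin{equation}\label{eq:pair}
\bra\psi I\otimes O\ket\psi=\ip{\alpha^\dagger\alpha}{\beta^\dagger O\beta}.
\end{equation}
Sending a message preserves this form, as in Yao's decomposition of protocol states~\cite{Y93}.

\begin{lemma}\label{lem:send}
Let $\MM$ be a register of $m$ qubits, and let $\alpha:\KK\to\HH_A\otimes\MM$ satisfy $\alpha^\dagger\alpha\preceq R$. There is a map $\alpha':\KK\otimes\MM\to\HH_A$ such that, for all $\beta$ and $B$,
\begin{enumerate}
\item $[\alpha',\beta\otimes I]$ is the vector $[\alpha,\beta]$ with $\MM$ moved to the second party;
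\item $\alpha'^\dagger\alpha'\preceq2^mR\otimes I$;
\item $\ip{\alpha'^\dagger\alpha'}{B\otimes I}=\ip{\alpha^\dagger\alpha}B$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $\alpha_j=(I\otimes\bra j)\alpha$ and $\alpha'(u\otimes\ket j)=\alpha_ju$. The first item is immediate. The second follows from
$$\Bigl\|\sum_j\alpha_ju_j\Bigr\|^2\le2^m\sum_j\|\alpha_ju_j\|^2\le2^m\sum_j\bra{u_j}R\ket{u_j}.$$
The third holds since $\Tr_\MM\,\alpha'^\dagger\alpha'=\sum_j\alpha_j^\dagger\alpha_j=\alpha^\dagger\alpha$.
\end{pf}

\subsection{Random Tables}

Let $V$ have $n$ elements, and let $\Sigma$ be a finite alphabet. A {\em random table} is a random variable with finitely many values, each of which describes a function from $V$ to $\Sigma$. A player who holds the table sees its description. The table is {\em $q$-wise independent} if its entries at any set of at most $q$ points are independent and uniform.

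Let $F=(F_1,\dots,F_N)$ be independent tables of this kind. For $a\in V^N$ write $F(a)=(F_i(a_i))_i$. For a matrix valued function $\rho(F)$, a string $b\in\Sigma^N$, and $S,T\subseteq[N]$, define
\begin{align*}
\rho_T(a,b)&=\E\bigl[\rho(F)\mid F_i(a_i)=b_i\text{ for all }i\in T\bigr],\\
\hat\rho_S(a,b)&=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\rho_T(a,b).
\end{align*}
The $\hat\rho_S$ are the Efron--Stein components of $\rho_{[N]}$. Each depends only on $a_S$ and $b_S$, and $\rho_{[N]}=\sum_S\hat\rho_S$ by M\"obius inversion. If $\E_i$ denotes averaging over $b_i$, then $\hat\rho_S=\prod_{i\in S}(1-\E_i)\rho_S$.

\section{Domination Of Quantum Encodings}\label{sec:dom}

In this section $q\ge2$ is even, the tables $F_1,\dots,F_N$ are independent, and each is $q$-wise independent. The strings $a$ and $b$ are uniform, and we assume that
$$\epsilon=\sqrt{6q/n}\le1 .$$

\subsection{A Bound On The Components}

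We first show that a short encoding of $F$ says little about many randomly chosen entries jointly. Shortness is expressed by an operator upper bound, so the dimension plays no role.

\begin{lemma}\label{lem:level}
If $0\preceq\rho(F)\preceq\tau$ for all $F$, then for every $S$
$$\E_{a,b}\trn{\hat\rho_S(a,b)}\le\epsilon^{|S|}\,(\E\,\Tr\rho)^{1-1/q}(\Tr\,\tau)^{1/q}.$$
\end{lemma}

\begin{pf}
Restrict to the support of $\tau$, and let $a,b$ range over $V^S,\Sigma^S$. Choose Hermitian $O(a,b)$ of norm at most one with $\Tr(O\hat\rho_S)=\trn{\hat\rho_S}$. Put $O'=\prod_{i\in S}(1-\E_i)O$. Then $\|O'\|\le2^{|S|}$, and $\E_iO'=0$ for each $i\in S$. The averaging operators are self-adjoint, so
$$\E_{a,b}\trn{\hat\rho_S}=\E_{a,b}\Tr(O'\rho_S)=\E_F\Tr(XY),$$
where
\begin{align*}
X&=\tau^{-1/(2q)}\,\rho(F)\,\tau^{-1/(2q)},\\
Y&=\tau^{1/(2q)}\,\bigl(\E_aO'(a,F(a))\bigr)\,\tau^{1/(2q)}.
\end{align*}
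Let $1/p+1/q=1$. By H\"older's inequality,
$$\E\,\Tr(XY)\le(\E\,\Tr X^p)^{1/p}(\E\,\Tr Y^q)^{1/q}.$$

We have $0\preceq X\preceq\tau^{1/p}$ and $p-1\le1$. Hence $X^{p-1}\preceq\tau^{1/q}$, and
$$\Tr X^p\le\Tr(X\tau^{1/q})=\Tr\rho .$$

For the other factor, take independent copies $a^1,\dots,a^q$ of $a$ and expand:
$$\E\,\Tr Y^q=\E_{a^1,\dots,a^q}\E_F\Tr\prod_{l=1}^q\tau^{1/q}O'(a^l,F(a^l)).$$
By H\"older's inequality each trace has modulus at most $2^{q|S|}\Tr\,\tau$. Suppose that for some $i\in S$ a point $a_i^l$ occurs just once among $a_i^1,\dots,a_i^q$. Then $F_i(a_i^l)$ is uniform and independent of all the other entries in the product. The expectation over $F$ vanishes, since $\E_iO'=0$.

For a fixed $i$, if no point occurs just once then at most $q/2$ distinct points occur. This has probability at most
$$\binom n{q/2}\Bigl(\frac q{2n}\Bigr)^q\le\Bigl(\frac{eq}{2n}\Bigr)^{q/2},$$
independently for different $i$. So $(\E\,\Tr Y^q)^{1/q}\le(2eq/n)^{|S|/2}(\Tr\,\tau)^{1/q}$, and $2e<6$.
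\end{pf}

\subsection{Bounded Majorants}

A Hermitian matrix lies below its absolute value. This would suffice to remove one message. To remove several, we need a majorant that also keeps an operator upper bound, so that Lemma~\ref{lem:level} applies again.

\begin{lemma}\label{lem:major}
Let $G,\xi\succ0$, let $-G\preceq H\preceq G$, and let $0<\delta\le1$. There is $\sigma\succ0$ with $H\preceq\sigma\preceq(3/\delta)G$ and
$$\Tr(\xi\sigma)\le2\trn{\xi^{1/2}H\xi^{1/2}}+\delta\,\Tr(\xi G).$$
\end{lemma}

\begin{pf}
Let $\sigma_0=\xi^{-1/2}|\xi^{1/2}H\xi^{1/2}|\xi^{-1/2}$. Then $\sigma_0\succeq0$, $\sigma_0\succeq H$, and $\Tr(\xi\sigma_0)=\trn{\xi^{1/2}H\xi^{1/2}}$. Put $K=G^{-1/2}HG^{-1/2}$ and $J=G^{-1/2}\sigma_0G^{-1/2}$, so that $\|K\|\le1$ and $K\preceq J$.

Write any vector as $u=u_0+u_1$, where $u_1$ is its projection on the eigenspaces of $J$ with eigenvalue above $1/\delta$. Then
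\begin{align*}
\bra uK\ket u&\le\bra{u_0}J\ket{u_0}+2\|u_0\|\,\|u_1\|+\|u_1\|^2\\
&\le\bra{u_0}J\ket{u_0}+\delta\|u_0\|^2+(2/\delta)\|u_1\|^2 .
\end{align*}
Thus $K\preceq J'=2\min(J,1/\delta)+\delta I$, where the minimum is applied to the eigenvalues. Also $J'\preceq(3/\delta)I$ and $J'\preceq2J+\delta I$. Take $\sigma=G^{1/2}J'G^{1/2}$.
\end{pf}

\subsection{The Dominated Encoding Theorem}

\begin{theorem}[Dominated encoding theorem]\label{thm:dom}
Let $0\prec A(F)\preceq R$ for all $F$, let $\xi\succ0$, and put
$$W=(\E\,\Tr\,\xi A)^{1-1/q}(\Tr\,\xi R)^{1/q}.$$
There are operators $\sigma_S(a,b)\succ0$ for $S\subseteq[N]$, each depending only on $a_S$ and $b_S$, such that
\begin{align}
\E[A(F)\mid F(a)=b]&\preceq\sum_S\sigma_S(a,b),\label{eq:d1}\\
\E_{a,b}\Tr\,\xi\sigma_S(a,b)&\le3\,\epsilon^{|S|}\,W,\label{eq:d2}\\
\sigma_S(a,b)&\preceq3\,(4/\epsilon)^{|S|}R.\label{eq:d3}
\end{align}
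\end{theorem}

The piece $\sigma_\emptyset$ corresponds to the average encoding of~\cite{KNTZ}. The other pieces account for what would otherwise be an error term.

\begin{pf}
Apply Lemma~\ref{lem:major} with $H=\hat A_S$, $G=\sum_{T\subseteq S}A_T$ and $\delta=(\epsilon/2)^{|S|}$. Summing $\hat A_S\preceq\sigma_S$ over $S$ gives~(\ref{eq:d1}). The bound $G\preceq2^{|S|}R$ gives~(\ref{eq:d3}).

Lemma~\ref{lem:level}, for $\rho=\xi^{1/2}A\xi^{1/2}$ and $\tau=\xi^{1/2}R\xi^{1/2}$, shows that $\E\trn{\xi^{1/2}H\xi^{1/2}}\le\epsilon^{|S|}W$. Moreover $\E\,\Tr\,\xi G=2^{|S|}\E\,\Tr\,\xi A\le2^{|S|}W$. Together these give~(\ref{eq:d2}).
\end{pf}

\section{The Communication Complexity Model}\label{sec:model}

We use the model of~\cite{Y93,KNTZ} with prior entanglement. Alice and Bob have classical inputs and share an arbitrary pure state that does not depend on them. They take turns. In a turn, a player applies an isometry that depends on his or her input and sends some qubits. Message lengths are fixed in advance and may be zero. The receiver of the last message measures and produces the output. Intermediate measurements and shared coins can be included in the usual way.

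A protocol {\em with a classical proof of $w$ bits} is a family of such protocols, one for each $\pi\in\{0,1\}^w$. On a $1$-input, some member accepts with probability at least $2/3$. On a $0$-input, every member accepts with probability at most $1/3$. Bounds on messages and qubits apply to every member.

\begin{fact}\label{fact:pad}
A protocol with a one-bit output and at most $k-1$ messages, started by either player, can be turned into one with $k$ messages started by Alice, using at most one more qubit.
\end{fact}

Indeed, if Bob starts, put an empty message in front. If there are still fewer than $k$ messages, let the player who has the output send it, and pad with empty messages.

\section{The Role Of Interaction In The Presence Of A Proof}\label{sec:role}

We define the problems and deduce Theorem~\ref{thm:gap} from the XOR lemma in Section~\ref{sec:problem}. The XOR lemma is proved in Section~\ref{sec:key}, and the direct product theorem in Section~\ref{sec:dp}.

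\subsection{The Problems And Their Complexity}\label{sec:problem}

An instance of {\em pointer jumping with $k$ layers of width $n$} consists of a start pointer $v_0\in V$, tables $f_1,\dots,f_{k-1}:V\to V$, and a table $f_k:V\to\{0,1\}$. Alice holds the odd layers. Bob holds $v_0$ and the even layers. With $v_j=f_j(v_{j-1})$, the answer is the bit $v_k$. If Bob starts, the players can send $v_0,\dots,v_{k-1}$ in $k$ messages, after which the receiver knows the answer. We call Alice the {\em wrong} player to start.

In a random collection of instances, all start pointers and all tables are mutually independent, and the start pointers are uniform. Each table may have any $q$-wise independent distribution. The string $z\in\{0,1\}^N$ of answers is then uniform.

The problem $\GAP_k$ has value $1$ if $z=0$, and value $0$ if the Hamming weight $|z|$ is at least $N/2$. We prove its lower bound in a form that also applies to tables with short descriptions.

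\begin{lemma}\label{lem:gap}
There is an absolute constant $C$ for which the following holds. Let $N\ge k$. Suppose that a protocol has $k$ messages, the wrong player starting, a classical proof of $w$ bits, and at most $c\ge1$ qubits. Let $q$ be the least even integer with
$$q\ge k\bigl(104\,c\,(1+w/N)+\log n\bigr).$$
If the protocol solves $\GAP_k$ on the support of a distribution with $q$-wise independent tables, then
$$n\le C\,k^4\,q\,2^{8w/N}.$$
\end{lemma}

\begin{pf}
Let $\gamma=10k(q/n)^{1/4}$. We may assume $\gamma<1$, as otherwise $n\le10^4k^4q$.

Conditioned on $z=0$, some proof $\pi$ is accepted with probability at least $2/3$ on a set of inputs of measure at least $2^{-w}$. Fix it. Let $m=w+2N+2$, run the protocol for $\pi$ in parallel $13m$ times, and take the majority. By Hoeffding's inequality the error drops to $e^{-13m/18}\le2^{-m}$. The new protocol still has $k$ messages, and it sends $c'\le52c(N+w)$ qubits. Hence $4^{c'k/q}\le2^N$.

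Let $g(z)$ be its acceptance probability given $z$. Then
$$g(0)\ge2^{-w-1},\qquad 0\le g(z)\le2^{-m}\quad\text{for }|z|\ge N/2 .$$
Consider the Fourier coefficients $\hat g(S)=\E\,g(z)(-1)^{\sum_{i\in S}z_i}$. Fix the instances outside $S$, apply Theorem~\ref{thm:xor}, and average. For $|S|>N/2$ this gives
$$|\hat g(S)|\le6^k2^N\gamma^{|S|}\le12^N\gamma^{N/2}.$$
So the part $P$ of $g$ of degree at most $N/2$ is everywhere within $\eta=24^N\gamma^{N/2}$ of $g$.

Write $P=\sum_{|S|\le N/2}p_S\prod_{i\in S}(1-z_i)$. Each $p_S$ is a signed sum of the $2^{|S|}$ values of $P$ at points whose zeros lie in $S$. These points have weight at least $N/2$, so $|p_S|\le2^{|S|}(2^{-m}+\eta)$. Therefore
$$2^{-w-1}\le g(0)\le\eta+3^N(2^{-m}+\eta)\le2^{-w-2}+2\cdot72^N\gamma^{N/2}.$$
It follows that $\gamma^{N/2}\ge2^{-w}576^{-N}$, that is, $\gamma^4\ge576^{-8}2^{-8w/N}$. Since $n=10^4k^4q/\gamma^4$, the lemma follows.
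\end{pf}

\begin{pf}[ (Of Theorem~\ref{thm:gap})]
With $k$ messages, Bob picks two instances at random and the players solve both. They accept if both answers are $0$.

For the lower bound, apply Fact~\ref{fact:pad} and then Lemma~\ref{lem:gap} with uniformly random tables. These are $q$-wise independent for every $q$, and $q=O(k(c+\log n)2^{w/N})$.

For the last protocol, let $s=\min(\lfloor w/N\rfloor,\log n)$. Merlin states the first $s$ bits of $v_{k-1}$ for every instance. The players follow two random instances for $k-1$ messages. The last message comes from the holder of $f_k$, who adds the $n/2^s$ entries of $f_k$ with the stated prefix. The receiver computes $v_{k-1}$ and rejects if the prefix is wrong. Otherwise the answer can be looked up.
\end{pf}

\subsection{The Key Lemma}\label{sec:key}

The parts into which we split a state are not states of an ordinary protocol. So we carry out the induction in a larger class. Consider $N\ge0$ instances with $r$ layers. Let $x$ denote Alice's tables, $y$ Bob's tables, and $a\in V^N$ the start pointers.

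\begin{definition}
A {\em relaxed protocol} has $r$ messages, the first from Alice, with $c$ qubits in all, and an output in $[-1,1]$. It is run on a vector
$$\psi=[\alpha_x,\beta_{a,y}],$$
which may depend on the inputs and need not have norm one. It comes with positive definite operators $R_A$, $R_B$ and $B_y$ such that, for all $x$, $y$ and $a$,
$$\alpha_x^\dagger\alpha_x\preceq R_A,\qquad\beta_{a,y}^\dagger\beta_{a,y}\preceq B_y\preceq R_B.$$
Its {\em weight} and {\em capacity} are
$$\omega=\E\,\ip{\alpha_x^\dagger\alpha_x}{B_y},\qquad M=4^c\ip{R_A}{R_B}.$$
Its {\em bias} is $\E\,(-1)^{z_1+\dots+z_N}\bra\psi O\ket\psi$. Here $O=O_{a,x,y}$ is the Hermitian operator whose quadratic form gives the expected output on each normalized initial state.
\end{definition}

The essential condition is that $B_y$ does not depend on $a$. It expresses that the start pointers have not reached Alice. Note that $\omega\le M$.

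\begin{lemma}\label{lem:key}
Let $q\ge r\log n$ be even, with $r\ge1$ and $\epsilon=\sqrt{6q/n}\le1$. For $q$-wise independent tables, the bias of every relaxed protocol is at most
$$6^r\,\omega^{1-r/q}M^{r/q}\,(6r\sqrt\epsilon)^N$$
in absolute value.
\end{lemma}

\begin{pf}[ (Of Theorem~\ref{thm:xor})]
If $6q>n$, the stated bound exceeds one. Otherwise write the shared state in Schmidt form as $[I,\Lambda^{1/2}]$, with $\Lambda\succ0$ diagonal of trace one. With $R_A=I$ and $B_y=R_B=\Lambda$, the protocol is a relaxed protocol of weight $1$ and capacity $4^c$. Apply Lemma~\ref{lem:key} with $r=k$, and use $6\cdot6^{1/4}<10$.
\end{pf}

\begin{pf}[ (Of Lemma~\ref{lem:key})]
We use induction on $r$, for all $N$ and all table distributions at once. Write $x=(F,x')$, where $F$ consists of the first layers of the $N$ instances.

{\em Sending the first message.} Compose $\alpha_x$ with Alice's first isometry and apply Lemma~\ref{lem:send} to her message of $m$ qubits. Replace $\beta_{a,y}$, $B_y$ and $R_B$ by their tensor products with the identity, and $R_A$ by $2^mR_A\otimes I$. The weight does not change. The pairing $\ip{R_A}{R_B}$ grows by the factor $4^m$, and $m$ fewer qubits remain to be sent, so the capacity does not change either. We keep the old names for the new objects, and $O$ now refers to the rest of the protocol. Put $\xi=\E_yB_y^{\mathsf T}$. Since $x$ and $y$ are independent,
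\begin{equation}\label{eq:xi}
\E_x\Tr(\xi\,\alpha_x^\dagger\alpha_x)=\omega,\qquad\Tr(\xi R_A)\le M.
\end{equation}

{\em The case $r=1$.} Here $x=F$, the input $y$ is empty, and Bob now measures an observable $O_a$ of norm at most one. The operator $(\beta_a^\dagger O_a\beta_a)^{\mathsf T}$ lies between $-\xi$ and $\xi$. Let $\rho(F)=\xi^{1/2}\alpha_F^\dagger\alpha_F\,\xi^{1/2}$. By~(\ref{eq:pair}), the absolute value of the bias is at most
$$\E_a\trn{\E_F\,(-1)^{\sum_iF_i(a_i)}\rho(F)}.$$
For Boolean tables the matrix inside the norm is $\pm\hat\rho_{[N]}(a,b)$, whatever $b$ is. Lemma~\ref{lem:level} and~(\ref{eq:xi}) give the bound $\epsilon^N\omega^{1-1/q}M^{1/q}$, which suffices.

From now on let $r\ge2$.

{\em Splitting the state.} Let $b=F(a)$. The pair $(a,b)$ is uniform and independent of $(x',y)$. The answers are those of the instances with $r-1$ layers given by $(b,x',y)$. So Alice may keep $F$ in a private register, in superposition. Define
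$$\tilde\alpha=\sum_F\sqrt{\Pr[F\mid F(a)=b]}\;\ket F\otimes\alpha_{F,x'},$$
and control her later operations on this register. The bias stays the same, and we continue to write $O$ for the resulting operator.

Fix $0<\kappa<1$ and let $A_x=(1-\kappa)\alpha_x^\dagger\alpha_x+\kappa R_A$. This operator is positive definite and lies between $\alpha_x^\dagger\alpha_x$ and $R_A$. Put
$$\omega_\kappa=\E\,\Tr(\xi A_x)\le M,\qquad W=\omega_\kappa^{1-1/q}M^{1/q}.$$
For each $x'$, apply Theorem~\ref{thm:dom} to $F\mapsto A_{F,x'}$. We obtain operators $\sigma_S$, depending on $(a_S,b_S,x')$, with $\tilde\alpha^\dagger\tilde\alpha\preceq\sum_S\sigma_S$. Averaging~(\ref{eq:d2}) over $x'$ by Jensen's inequality, and using $4/\epsilon^2\le n$ in~(\ref{eq:d3}), we get
\begin{equation}\label{eq:pieces}
\epsilon^{-|S|}\,\E\,\Tr(\xi\sigma_S)\le3W,\qquad\epsilon^{-|S|}\sigma_S\preceq3n^{|S|}R_A .
\end{equation}
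By Lemma~\ref{lem:split}, $\tilde\alpha=\sum_S\alpha_S$ with $\alpha_S^\dagger\alpha_S\preceq\sigma_S$. The maps $\alpha_S$ depend on $(a,b,x')$ and not on $y$.

For a pair of sets $S,T\subseteq[N]$ let
$$\alpha^\pm_{S,T}=\epsilon^{-|S|/2}\alpha_S\pm\epsilon^{-|T|/2}\alpha_T .$$
Let $\Delta^\pm_{S,T}$ be the bias obtained by running the rest of the protocol on $[\alpha^\pm_{S,T},\beta_{a,y}]$. For Hermitian $O$,
$$4\,\mathrm{Re}\bra uO\ket v=\bra{u+v}O\ket{u+v}-\bra{u-v}O\ket{u-v}.$$
Hence the original bias is exactly
\begin{equation}\label{eq:polar}
\frac14\sum_{S,T}\epsilon^{(|S|+|T|)/2}\bigl(\Delta^+_{S,T}-\Delta^-_{S,T}\bigr).
\end{equation}

{\em Bounding one term.} Fix $S$ and $T$, and let $U=S\cup T$. We have $(\alpha^\pm_{S,T})^\dagger\alpha^\pm_{S,T}\preceq A^\circ$, where
$$A^\circ=2\epsilon^{-|S|}\sigma_S+2\epsilon^{-|T|}\sigma_T .$$
By~(\ref{eq:pieces}), $\E\,\Tr(\xi A^\circ)\le12W$ and $0\prec A^\circ\preceq12n^{|U|}R_A$.

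Now fix $a$, the pointers $b_U$, and all remaining tables of the instances in $U$. These instances contribute a constant sign. There remain $N-|U|$ independent instances with $r-1$ layers. Alice holds their start pointers $b_i$, Bob holds their first layers, and Bob sends the first of the remaining $r-1$ messages. The operator $A^\circ$ does not depend on these start pointers. So we have a relaxed protocol with the roles of the players exchanged, in which $A^\circ$ takes the place of $B_y$.

With the upper bounds $R_B$ and $12n^{|U|}R_A$, its capacity is $12n^{|U|}M$. Its weight, averaged over the values we fixed, is
$$\E\,\ip{\beta_{a,y}^\dagger\beta_{a,y}}{A^\circ}\le\E\,\ip{B_y}{A^\circ}=\E\,\Tr(\xi A^\circ)\le12W.$$
The equality holds because $B_y$ depends only on $y$, which is independent of $(a,b,x')$.

Let $\theta=(r-1)/q$ and $\gamma=6(r-1)\sqrt\epsilon$. Our assumption on $q$ gives $n^\theta\le2$. The induction hypothesis and the concavity of $t\mapsto t^{1-\theta}$ now yield
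$$|\Delta^\pm_{S,T}|\le12\cdot6^{r-1}\,W^{1-\theta}M^\theta\,2^{|U|}\gamma^{N-|U|}.$$

{\em Summing the terms.} Substitute this in~(\ref{eq:polar}). The sum factors over the instances. An instance contributes $\gamma$ if it is in neither set, $2\sqrt\epsilon$ for each of the two ways of being in exactly one, and $2\epsilon$ if it is in both. So the bias is at most
$$6^r\,W^{1-\theta}M^\theta\,(\gamma+4\sqrt\epsilon+2\epsilon)^N\le6^r\,W^{1-\theta}M^\theta\,(6r\sqrt\epsilon)^N$$
in absolute value. Finally, since $\omega_\kappa\le M$,
$$W^{1-\theta}M^\theta=M\Bigl(\frac{\omega_\kappa}M\Bigr)^{(1-1/q)(1-\theta)}\le M\Bigl(\frac{\omega_\kappa}M\Bigr)^{1-r/q}.$$
As $\kappa\to0$ we have $\omega_\kappa\to\omega$, which completes the induction.
\end{pf}

\subsection{Computing All The Answers}\label{sec:dp}

\begin{corollary}\label{cor:dp}
For all constants $k\ge1$ and $\eta>0$ there is $\delta>0$ such that the following holds for large $n$ and all $N$. A quantum protocol with $k$ messages, the wrong player starting, and at most $\delta Nn$ qubits solves all of $N$ uniformly random instances with probability at most $6^k(1/2+\eta)^N$.
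\end{corollary}

\begin{pf}
Choose an even $q$ between $\sqrt\delta\,n$ and $2\sqrt\delta\,n$, and let $\gamma=10k(q/n)^{1/4}$. If $z'$ is the output, Theorem~\ref{thm:xor} applied to each set $S$ gives
$$\Pr[z'=z]=2^{-N}\sum_S\E\,(-1)^{\sum_{i\in S}(z_i+z_i')}\le6^k\Bigl(4^{k\sqrt\delta}\,\frac{1+\gamma}2\Bigr)^N.$$
The base tends to $1/2$ as $\delta\to0$.
\end{pf}

\section{A Total Function}\label{sec:total}

The promise in $\GAP_k$ is what makes sampling work. To remove it we extend the string of answers to a polynomial, and ask whether this equals a polynomial given in the input. Two distinct polynomials of low degree differ at most points, so sampling works on every input.

For the lower bound we shall regard the given polynomial as part of Merlin's proof. Lemma~\ref{lem:gap} tolerates proofs of nearly $\frac18N\log n$ bits. We therefore make the pointers long, and use tables of low algebraic degree to keep the polynomial short. This is why we allowed limited independence.

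Fix $k\ge2$ and let $\ell$ be a large integer. Put
$$N=2^\ell,\quad D=(\ell+1)^k,\quad s=\lceil\log(3ND)\rceil,\quad d=10Ds.$$
Then $s=\Theta(\ell)$ and $d=\Theta(\ell^{k+1})$.

Let $V$ be the field with $n=2^d$ elements, identified with $\FF_2^d$ by a basis. A table is described by the $Nd$ bits of a polynomial $f(v)=\sum_{e<N}c_ev^e$ over $V$. In the last layer only the first bit of the value is used. A uniformly random description gives an $N$-wise independent table.

For $e<N$, the power $v^e$ is a product of at most $\ell$ factors $v^{2^j}$, and each of these is $\FF_2$-linear in $v$. So every bit of $f(v)$ is given by a polynomial over $\FF_2$ that is linear in the bits of $f$ and has degree at most $\ell$ in the bits of $v$. Fix such polynomials, and call the resulting polynomial map $\Gamma(f,v)$. Composing $\Gamma$ through the $k$ layers gives a polynomial $\Phi$ over $\FF_2$, of degree at most $D$, that maps the bits of an instance to its answer.

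Let $\FF$ be the field with $2^s$ elements, and fix distinct $h_1,\dots,h_N\in\FF$. Suppose we are given $N$ instances. For each bit position, take the polynomial in $\FF[X]$ of degree less than $N$ whose value at $h_i$ is that bit of the $i$th instance. Substituting these polynomials in $\Phi$ gives $\varphi\in\FF[X]$ with
\begin{equation}\label{eq:phi}
\deg\varphi<ND,\qquad\varphi(h_i)=z_i\quad\text{for all }i .
\end{equation}

\begin{definition}
In the problem $\ID_k$ the players hold $N$ instances as above. The holder of the last layer also has a polynomial $\varphi^*\in\FF[X]$ of degree less than $ND$. The value is $1$ if $\varphi=\varphi^*$, and $0$ otherwise.
\end{definition}

This function is total. Its input length is
$$L=N(d+kNd)+NDs=\Theta(N^2d),$$
so $\log L=\Theta(\ell)$.

\subsection{The Upper Bound}

\begin{pf}[ (Of Theorem~\ref{thm:total}, first part)]
Bob picks $h\in\FF$ at random. He evaluates at $h$ the $d$ polynomials that interpolate the start pointers, and sends $h$ and the resulting vector in $\FF^d$. On receiving the $j$th message, the holder of layer $j$ evaluates at $h$ the polynomials that interpolate that layer. The player applies $\Gamma$, over $\FF$, to these values and the received vector, and sends the result if $j<k$.

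After $k$ messages the holder of the last layer knows $\varphi(h)$, and accepts if it equals $\varphi^*(h)$. A $1$-input is always accepted. A $0$-input is accepted with probability less than $ND/2^s\le1/3$. The communication is $O(kds)=O(\log^{k+2}L)$.
\end{pf}

\subsection{The Lower Bound}

\begin{pf}[ (Of Theorem~\ref{thm:total}, second part)]
By Fact~\ref{fact:pad} it suffices to treat protocols with $k$ messages started by Alice. Let such a protocol for $\ID_k$ have a proof of $w$ bits and at most $c\ge1$ qubits. We show that $w>N$ or $c=\Omega(N/d)$. The theorem follows, because $N/d=\Theta(\sqrt L/d^{3/2})$ and $d^{3/2}=O(\log^{2k+2}L)$.

Assume $w\le N$. We construct a protocol for $\GAP_k$ on instances with polynomial tables. Merlin supplies a polynomial $\varphi^*$ together with a proof for $\ID_k$. The players reject unless $\varphi^*(h_i)=0$ for all $i$. Otherwise they run the given protocol with this $\varphi^*$ as part of the input.

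If $z=0$, Merlin can supply $\varphi^*=\varphi$. If $z\ne0$, then by~(\ref{eq:phi}) every $\varphi^*$ that passes the first test differs from $\varphi$. So the new protocol is correct. Its proof has length $w'=w+NDs$, and $w'/N\le1+d/10$.

Let $q$ be the integer that Lemma~\ref{lem:gap} assigns to this protocol. Then $q=O(cd)$. If $q\le N$, random polynomial tables are $q$-wise independent, and the lemma gives
$$2^d\le Ck^4\,2^\ell\,2^{8+4d/5}.$$
This is false for large $\ell$, since $d\ge10\ell^2$. Hence $q>N$, and so $c=\Omega(N/d)$.
\end{pf}

\subsection{Protocols With Subroutines}\label{sec:sub}

A deterministic procedure with subroutines is a binary tree. Each inner node carries a quantum protocol with at most $k-1$ messages and a one-bit output, to be run on the players' inputs. The procedure may move to the $1$-child if this protocol accepts with probability above $1/3$, and to the $0$-child if it accepts with probability below $2/3$. Every leaf that can be reached in this way must carry the correct value. Thus the subroutines may solve promise problems.

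The cost is the largest total communication along a path, with each call counted as at least one qubit. Sending a bit deterministically is a special case of a call. Oracles for Equality, studied in~\cite{CLV19}, are another.

\begin{pf}[ (Of Corollary~\ref{cor:sub})]
Suppose the procedure has cost $t$. Merlin names a path to a leaf labelled $1$, using at most $t$ bits. The players put each protocol on the path in the form of Fact~\ref{fact:pad}. They run all of them in parallel, $O(\log(t+1))$ times each. They accept if the observed frequency of acceptance is at least $5/12$ at every $1$-step and at most $7/12$ at every $0$-step.

With probability at least $2/3$, every frequency differs from its expectation by less than $1/12$. In that event the path that always follows the likelier outcome passes, and any path that passes is one the procedure may take. We thus have a protocol for $\ID_k$ with $k$ messages started by Alice, $w\le t$, and $c=O(t\log(t+1))$. The lower bound just proved applies to it.
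\end{pf}

\begin{thebibliography}{99}

\bibitem{KNTZ} H.~Klauck, A.~Nayak, A.~Ta-Shma, and D.~Zuckerman, ``Interaction in quantum communication,'' {\em IEEE Transactions on Information Theory}, vol.~53, no.~6, pp.~1970--1982, 2007; quant-ph/0603135.

\bibitem{RS04} R.~Raz and A.~Shpilka, ``On the power of quantum proofs,'' in {\em Proc.\ 19th IEEE Conference on Computational Complexity}, 2004.

\bibitem{KP14} H.~Klauck and S.~Podder, ``Two results about quantum messages,'' in {\em Proc.\ 39th MFCS}, 2014.

\bibitem{KW00} A.~Kitaev and J.~Watrous, ``Parallelization, amplification, and exponential time simulation of quantum interactive proof systems,'' in {\em Proc.\ 32nd ACM STOC}, 2000.

\bibitem{MA26} ``$\mathsf{MA}^{\mathrm{cc}}$ round hierarchy theorems,'' arXiv:2612.37884, 2026.

\bibitem{K11} H.~Klauck, ``On Arthur Merlin games in communication complexity,'' in {\em Proc.\ 26th IEEE Conference on Computational Complexity}, 2011.

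\bibitem{JPY12} R.~Jain, A.~Pereszl\'enyi, and P.~Yao, ``A direct product theorem for the two-party bounded-round public-coin communication complexity,'' in {\em Proc.\ 53rd IEEE FOCS}, 2012.

\bibitem{BRW08} A.~Ben-Aroya, O.~Regev, and R.~de~Wolf, ``A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs,'' in {\em Proc.\ 49th IEEE FOCS}, 2008.

\bibitem{JK21} R.~Jain and S.~Kundu, ``A direct product theorem for one-way quantum communication,'' in {\em Proc.\ 36th Computational Complexity Conference}, 2021.

\bibitem{T15} D.~Touchette, ``Quantum information complexity,'' in {\em Proc.\ 47th ACM STOC}, 2015.

\bibitem{S12} A.~A. Sherstov, ``Strong direct product theorems for quantum communication and query complexity,'' {\em SIAM Journal on Computing}, vol.~41, no.~5, 2012.

\bibitem{MNSW} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson, ``On data structures and asymmetric communication complexity,'' in {\em Proc.\ 27th ACM STOC}, 1995.

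\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, ``Rectangles are nonnegative juntas,'' {\em SIAM Journal on Computing}, vol.~45, no.~5, 2016.

\bibitem{K03} H.~Klauck, ``Rectangle size bounds and threshold covers in communication complexity,'' in {\em Proc.\ 18th IEEE Conference on Computational Complexity}, 2003.

\bibitem{KSW07} H.~Klauck, R.~\v{S}palek, and R.~de~Wolf, ``Quantum and classical strong direct product theorems and optimal time-space tradeoffs,'' {\em SIAM Journal on Computing}, vol.~36, no.~5, 2007.

\bibitem{AW09} S.~Aaronson and A.~Wigderson, ``Algebrization: a new barrier in complexity theory,'' {\em ACM Transactions on Computation Theory}, vol.~1, no.~1, 2009.

\bibitem{ABK16} S.~Aaronson, S.~Ben-David, and R.~Kothari, ``Separations in query complexity using cheat sheets,'' in {\em Proc.\ 48th ACM STOC}, 2016.

\bibitem{G26} D.~Gavinsky, ``On the quantum communication complexity of total functions,'' arXiv:2608.18784, 2026.

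\bibitem{LG26} F.~Le~Gall, ``Improved separations between quantum and classical communication complexity of total functions,'' arXiv:2609.16726, 2026.

\bibitem{Bhatia} R.~Bhatia, {\em Matrix Analysis}, Springer, 1997.

\bibitem{D66} R.~G. Douglas, ``On majorization, factorization, and range inclusion of operators on Hilbert space,'' {\em Proceedings of the American Mathematical Society}, vol.~17, pp.~413--415, 1966.

\bibitem{Y93} A.~C.-C. Yao, ``Quantum circuit complexity,'' in {\em Proc.\ 34th IEEE FOCS}, 1993.

\bibitem{CLV19} A.~Chattopadhyay, S.~Lovett, and M.~Vinyals, ``Equality alone does not simulate randomness,'' in {\em Proc.\ 34th Computational Complexity Conference}, 2019.

\end{thebibliography}

\end{document}
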